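\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myproposition}{Proposition}
\newtheorem{mycorollary}{Corollary}
\newtheorem{mylemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\done}{\hfill{\scriptsize$\blacksquare$}}

\title{{\LARGE\bf Minimal Actuator Placement in Stable Networks:\\ An Approximation Guarantee from Modal Overlap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to actuate as few nodes of an $n$-node linear network as possible, so that it is controllable and a given state transfer meets an energy bound. Tzoumas, Rahimian, Pappas and Jadbabaie sought an $O(\log n)$-approximation through supermodularity of the energy, which is now known to fail. We first prove a matrix inequality that takes its place. Next, we derive a randomized polynomial-time algorithm for every stable network, over any horizon that is infinite or at least twice the network's peak group delay. For $0<c\le1$, it exceeds the energy bound by at most a factor $1+c$, and the optimal number of actuators by at most a factor $O(\Omega\log n/c)$. Here $\Omega\in[1,n]$, the modal overlap, counts the modes that resonate at a common frequency. It depends only on the eigenvalues; nothing is assumed about the eigenvectors or the conditioning of the Gramians. The same guarantee holds for the average and the worst-case energy. Finally, we show that $\Omega$ cannot be replaced by $\Omega^{1-\delta}$ for any $\delta>0$, unless Clique has a randomized fixed-parameter algorithm.
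\end{abstract}

\section{Introduction}\label{sec:intro}

Power grids, flexible structures and biological circuits have many more states than actuators, so their designers must decide where the actuators go~\cite{survey}. If the only requirement is controllability, the problem is well understood. A greedy algorithm finds an actuator set within a factor $O(\log n)$ of the smallest, and improving this order is NP-hard~\cite{olshevsky14}. A controllable network, however, may need exponentially large inputs~\cite{pasqualetti}.

For this reason, Tzoumas, Rahimian, Pappas and Jadbabaie~\cite{source} asked for a smallest controllable actuator set that performs a given transfer with energy at most $E$. They aimed at energy $(1+c)E$ with $O(\log n)$ times the optimal number of actuators. Their analysis rests on supermodularity of the energy. Its proof uses the implication $0\preceq X\preceq Y\Rightarrow X^2\preceq Y^2$, which is false, and Olshevsky~\cite{olshevsky18} showed that supermodularity fails even after averaging over transfers.

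Later work has gone around this obstacle. One can replace the energy by the log-determinant of the Gramian, which is submodular~\cite{tzoumas16,summers16}, or let the actuators change over time~\cite{siami}. For the average energy, greedy selection has guarantees in terms of a submodularity ratio, whose known bounds deteriorate with the conditioning of the Gramians~\cite{summers19,guo}; see~\cite{dutta} for a recent account. On the negative side, merely reaching a given state with few actuators is hard to approximate within $2^{\log^{1-\delta}n}$~\cite{jadbabaie}. These results leave open for which networks the guarantee sought in~\cite{source} can be had.

In this paper, we give an answer in terms of the eigenvalues alone. Scale the resonance curve of each mode to have peak one, add the curves, and let $\Omega$ be the peak of the sum. For every stable network, and every horizon above an explicit spectral threshold, we obtain energy $(1+c)E$ with $O(\Omega\log n/c)$ times the optimal number of actuators, in randomized polynomial time. For bounded $\Omega$ and fixed $c$, this is the guarantee sought in~\cite{source}. To our knowledge, it is the first approximation ratio for this problem, or for its average and worst-case versions, that does not depend on conditioning. It is informative when $\Omega$ is much smaller than $n$, as in lightly damped networks. Under a standard hypothesis of parameterized complexity, the exponent of $\Omega$ is optimal.

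Specifically, we bound the energy saved by any set of new actuators by a sum of one score per actuator. The bound holds in the semidefinite order, and hence for all transfers at once. We then show that, after actuators are sampled at random, the remaining scores are small on average. A reweighting scheme turns these two facts into an algorithm.

Several tools are borrowed. The sampling and reweighting arguments follow Clarkson~\cite{clarkson}; for the former with leverage scores, see~\cite{cohen}. We also use the parallel sum of Anderson and Duffin~\cite{anderson}, and a squared-resolvent estimate from the theory of admissible operators~\cite{zwart}. The new step combines them through a monotone, frequency-localized difference of log-determinants.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} presents the inequality, the algorithm and the lower bounds. Section~\ref{sec:ex} evaluates the guarantee on some classes of networks, and Section~\ref{sec:conc} lists what remains open. The proofs are in the Appendix.

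\section{Problem Formulation}\label{sec:form}

\paragraph*{Notation} We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th coordinate vector, $\jj$ for the imaginary unit, $X^*$ for the conjugate transpose, and $\preceq$ for the semidefinite order. A point of the open right half-plane is written $z=\sigma+\jj\omega$, and $\iint$ denotes integration over this half-plane with respect to $\mathrm{d}\sigma\dd\omega$. Throughout, $n\ge2$.

\subsection{Actuator Placement Model}

Consider the network with nodes $\V=[n]$ and dynamics
\begin{equation}\label{eq:dyn}
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb{R}^{n\times n}.
\end{equation}

\begin{myassump}\label{as:B}
$B$ is a diagonal zero-one matrix. The set $\Delta=\{i:B_{ii}=1\}$ is called the \emph{actuator set}.
\end{myassump}

For a horizon $\tau$, let
\[
\Gamma_i=\int_0^\tau \ee^{At}e_ie_i^T\ee^{A^Tt}\dd t,\qquad \Gamma_\Delta=\sum_{i\in\Delta}\Gamma_i .
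\]
The set $\Delta$ makes~\eqref{eq:dyn} controllable if and only if $\Gamma_\Delta\succ0$. In that case, the least energy $\int\|u\|^2\dd t$ of a transfer from $x_0$ to $x_1$ is $v^T\Gamma_\Delta^{-1}v$, where $v=x_1-\ee^{A\tau}x_0$.

If $A$ is Hurwitz, we also allow $\tau=\infty$, and denote the resulting matrices by $G_i$ and $G_\Delta$. More generally, we call a real symmetric $X$ a \emph{Gramian} if $N=-(AX+XA^T)\succeq0$. Then $X=\int_0^\infty \ee^{At}N\ee^{A^Tt}\dd t$, so that $0\preceq\ee^{At}X\ee^{A^Tt}\preceq X$ for $t\ge0$.

\subsection{Modal Overlap and Group Delay}

\begin{mydef}[Modal Overlap, Peak Group Delay]
Let $A$ be Hurwitz, with eigenvalues $\lambda_l=-a_l+\jj\nu_l$, $l\in[n]$, listed with algebraic multiplicity. Its \emph{modal overlap} and \emph{peak group delay} are
\[
\Omega=\max_{\omega\in\mathbb{R}}\sum_{l=1}^n\frac{a_l}{|\jj\omega-\lambda_l|},\qquad
D=\max_{\omega\in\mathbb{R}}\sum_{l=1}^n\frac{2a_l}{|\jj\omega-\lambda_l|^2}.
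\]
\end{mydef}

The $l$-th term of $\Omega$ is the gain of mode $l$ at frequency $\omega$, divided by its peak gain. Hence $1\le\Omega\le n$, and $D\le2\Omega/\min_la_l$. We take the name from structural acoustics, where it denotes the closely related product of modal bandwidth and modal density~\cite{lyon}.

\begin{myassump}\label{as:A}
$A$ is Hurwitz and $2D\le\tau\le\infty$.
\end{myassump}

\subsection{Actuator Placement Problem}

Let $\mathcal{M}$ be a compact set of real positive semidefinite matrices. For $\Gamma_\Delta\succ0$, define
\begin{equation}\label{eq:metric}
\En(\Delta)=\max_{M\in\mathcal{M}}\tr(M\Gamma_\Delta^{-1}).
\end{equation}
We consider the problem
\begin{equation}\tag{I}\label{pr}
\begin{aligned}
\underset{\Delta\subseteq\V}{\text{minimize}}\quad&|\Delta|\\
\text{subject to}\quad&\Gamma_\Delta\succ0,\quad\En(\Delta)\le E.
\end{aligned}
\end{equation}
The \emph{single-transfer} case $\mathcal{M}=\{vv^T\}$, $v\neq0$, is the problem of~\cite{source}. The choice $\mathcal{M}=\{I/n\}$ gives the average energy, and $\mathcal{M}=\{vv^T:\|v\|=1\}$ gives the worst-case energy $1/\lambda_{\min}(\Gamma_\Delta)$. We assume that~\eqref{pr} is feasible, that is, $\En(\V)\le E$, and we denote an optimal set by $\Delta^\star$.

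\section{Small Actuator Sets with Guaranteed Energy Performance}\label{sec:main}

We first state the inequality that replaces supermodularity. We then build the algorithm on it, and end with the limits of approximation.

\subsection{An Additive Bound on Energy Savings}

Let $A$ be Hurwitz and $R_z=(zI-A)^{-1}$. For a Gramian $G\succ0$ and a node $i$, define
\begin{align}
\ell_i(z,G)&=2\sigma\,e_i^TR_z^*(G+G_i)^{-1}R_ze_i,\label{eq:lev}\\
W_i(G)&=\frac2\pi\iint \ell_i(z,G)\,R_zGR_z^* .\label{eq:W}
\end{align}
The vector $\sqrt{2\sigma}R_ze_i$ is the state produced by a unit-energy tone of frequency $\omega$ and bandwidth $\sigma$ at node $i$. Thus $\ell_i(z,G)$ is the least energy that produces this state when the inputs behind $G$ may help. It is small when node $i$ is redundant in that band.

\begin{mytheorem}[Additive Bound]\label{th:add}
Let $A$ be Hurwitz and let $G\succ0$ be a Gramian. Then, for every $S\subseteq\V$,
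\begin{equation}\label{eq:add}
G^{-1}-(G+G_S)^{-1}\preceq\sum_{i\in S}G^{-1}W_i(G)G^{-1}.
\end{equation}
\end{mytheorem}

Supermodularity would give~\eqref{eq:add} with the marginal savings $G^{-1}-(G+G_i)^{-1}$ on the right. These miss the savings that actuators achieve only together. The matrix $W_i$ instead credits node $i$ with a share of all the energy spent in the bands where it is not redundant.

\subsection{Approximation Algorithm for Problem~\eqref{pr}}

The next proposition transfers Theorem~\ref{th:add} to finite horizons.

\begin{myproposition}\label{prop:hor}
If $A$ is Hurwitz, then $(1-D/\tau)G_i\preceq\Gamma_i\preceq G_i$ for every $i$.
\end{myproposition}

To compute with~\eqref{eq:W}, we discretize it. Tile the half-plane by the squares $[2^h,2^{h+1}]\times[2^hh',2^h(h'+1)]$, $h,h'\in\mathbb{Z}$. With $L=4n^4$, keep the tiles that meet one of the rectangles
\begin{equation}\label{eq:rect}
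a_l/L\le\sigma\le La_l,\quad|\omega-\nu_l|\le La_l,\qquad l\in[n].
\end{equation}
Each rectangle meets $O(L^2)$ tiles. Let $Z$ be the set of lower left corners of the kept tiles, so that the tile at $z\in Z$ has side $\sigma$. Set $k=\lceil\log_2(n^6|Z|)\rceil=O(\log n)$ and
\[
\overline W_i(G)=46\sum_{z\in Z}\sigma^2\ell_i(z,G)R_zGR_z^*+\frac{13}{n}G .
\]

\begin{myproposition}[Scores after Sampling]\label{prop:sample}
Let $A$ be Hurwitz. There is an absolute constant $C_0$ such that:
\begin{enumerate}
\item[(i)] $W_i(G)\preceq\overline W_i(G)$ for every Gramian $G\succ0$ and every $i$.
\item[(ii)] Let $G_0\succ0$ be a Gramian and $p\in[0,1]^n$. Let $S$ contain each node $i$ independently with probability $1-(1-p_i)^k$, and let $G=G_0+G_S$. Then, with probability at least $1-n^{-6}$,
\begin{equation}\label{eq:small}
\sum_{i\notin S}p_i\overline W_i(G)\preceq C_0\,\Omega\,G .
\end{equation}
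\end{enumerate}
\end{myproposition}

Suppose that a sampled set misses the energy bound by more than a factor $1+c$. By Theorem~\ref{th:add}, the nodes of $\Delta^\star$ have a large total score. By Proposition~\ref{prop:sample}, a typical node has a small one. Raising the weights according to the scores therefore moves the sampling distribution towards $\Delta^\star$. Algorithm~\ref{alg} repeats this step.

\begin{algorithm}
\caption{Approximation Algorithm for Problem~\eqref{pr}.}\label{alg}
\begin{algorithmic}
\REQUIRE Bound $E$, error $c$, matrices $\Gamma_i$ and $G_i$, matrix $A$ and its eigenvalues, set $\mathcal{M}$.
\ENSURE Actuator set $\Delta$.
\STATE $\Delta_0\leftarrow\emptyset$
\WHILE{$G_{\Delta_0}$ is singular}
\STATE add to $\Delta_0$ a node that increases $\operatorname{rank}G_{\Delta_0}$ the most
\ENDWHILE
\FOR{$m=1,2,4,\dots$ with $m\le n$}
\STATE $w\leftarrow(1,\dots,1)$
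\FOR{$3n^2$ rounds}
\STATE $p_i\leftarrow\min\{1,mw_i/\|w\|_1\}$ if $i\notin\Delta_0$, else $p_i\leftarrow0$
\STATE draw $S$ as in Proposition~\ref{prop:sample}; $\Delta\leftarrow\Delta_0\cup S$
\STATE \textbf{if} $\En(\Delta)\le(1+c)E$ \textbf{then return} $\Delta$
\STATE $M\leftarrow$ a maximizer in~\eqref{eq:metric}
\FORALL{$i\notin\Delta$}
\STATE $s_i\leftarrow\tr\big(M\Gamma_\Delta^{-1}\overline W_i(G_\Delta)\Gamma_\Delta^{-1}\big)/\En(\Delta)$
\STATE $w_i\leftarrow w_i(1+\min\{1,2s_i/c\})$
\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\V$
\end{algorithmic}
\end{algorithm}

\begin{mytheorem}[Approximation within the Modal Overlap]\label{th:main}
Let Assumptions~\ref{as:B} and~\ref{as:A} hold, and let $0<c\le1$. Algorithm~\ref{alg} performs $n^{O(1)}$ operations and returns a set $\Delta$ with
\[
\Gamma_\Delta\succ0,\qquad\En(\Delta)\le(1+c)E .
\]
Moreover, with probability at least $1-1/n$,
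\begin{equation}\label{eq:ratio}
\frac{|\Delta|}{|\Delta^\star|}\le C\,\frac{\Omega\log n}{c},
\end{equation}
where $C$ is an absolute constant.
\end{mytheorem}

An operation here is an arithmetic step, a random draw, or a maximization in~\eqref{eq:metric}. For a single transfer with rational data and $\tau=\infty$, the running time is also polynomial in the bit model. Indeed, all matrices then have rational real and imaginary parts of polynomial size. The eigenvalues enter only through $Z$, and the proofs work for any $n^{O(1)}$ tiles that cover~\eqref{eq:rect}. Hence it suffices to compute each $\lambda_l$ to within $a_l/2$.

The first corollary relaxes stability. The second drops the controllability constraint, a case that~\cite{source} left for future work.

\begin{mycorollary}\label{cor:shift}
Let $A$ be arbitrary and $\tau<\infty$. Suppose that $A-\rho I$ satisfies Assumption~\ref{as:A} for some $\rho\ge0$. Then the guarantees of Theorem~\ref{th:main} can be achieved with $\ee^{2\rho\tau}\,\Omega(A-\rho I)$ in place of $\Omega$.
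\end{mycorollary}

\begin{mycorollary}\label{cor:reach}
Let $A$ be Hurwitz, $\tau=\infty$, $0<c\le1$, and all data rational. Suppose that $r$ actuators, which need not give controllability, reach $v\ne0$ with energy at most $E$. Then a randomized polynomial-time algorithm finds a set that reaches $v$ with energy at most $(1+c)E$ and, with probability at least $1-1/n$, has $O(r\,\Omega\log n/c)$ elements.
\end{mycorollary}

\subsection{Quality of Approximation of Algorithm~\ref{alg}}

Neither $\log n$ nor $\Omega$ can be removed from~\eqref{eq:ratio}. For the latter we use the following hypothesis: no bounded-error randomized algorithm decides whether a $q$-vertex graph has a $b$-clique in time $f(b)q^{O(1)}$, with $f$ computable. This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, and it follows from the randomized Exponential Time Hypothesis~\cite{cygan}.

\begin{mytheorem}[Lower Bounds]\label{th:hard}
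Consider~\eqref{pr} for a single transfer, with rational data, $A$ Hurwitz and $\tau=\infty$.
\begin{enumerate}
\item[(i)] For some $c_0>0$, approximating $|\Delta^\star|$ within $c_0\log n$ is NP-hard, even if $\Omega\le6$ and the energy bound may be violated arbitrarily.
\item[(ii)] Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$. Under the above hypothesis, no randomized polynomial-time algorithm finds a set with $\En(\Delta)\le2^nE$ and $|\Delta|=O(\Omega^{1-\delta})|\Delta^\star|$, even on instances with $\Omega=\Theta(n^\alpha)$.
\end{enumerate}
\end{mytheorem}

\section{Examples and Discussion}\label{sec:ex}

We evaluate $\Omega$ for oscillator networks, and then relate it to the number of actuators that a network needs.

\subsection{Networks of Damped Oscillators}

Suppose that $a_l\le a$ for all $l$, and that every half-open interval of length $\gamma$ contains at most $\mu$ of the frequencies $\nu_l$. For any $\omega$, the $(2\mu h+1)$-th nearest frequency is at distance at least $h\gamma$. Therefore
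\begin{equation}\label{eq:osc}
\Omega\le2\mu\Big(1+\frac a\gamma(1+\ln n)\Big).
\end{equation}
An example is $\ddot y+2a\dot y+Ky=u$ with $K\succ a^2I$, whose modes all have damping $a$.

Fix $c$ and let $\tau\ge2D$. Taking $\gamma=a$, the ratio is $O(\mu\log^2n)$, where $\mu$ is the largest number of modes in one bandwidth. If $\mu$ is bounded and $a\le\gamma/\ln n$, the ratio is $O(\log n)$. Eigenvalues may coincide or be defective, and the eigenvectors are arbitrary.

Undamped networks are covered by Corollary~\ref{cor:shift}. If all eigenvalues are imaginary, the same count gives $D(A-\rho I)\le4\mu/\rho+2\pi\mu/\gamma$. For $\tau\ge8\pi\mu/\gamma$ we may take $\rho=16\mu/\tau$. The ratio is then $O(\log^2n)$ for fixed $\mu$ and $c$.

\subsection{Networks That Few Actuators Control Well}

At the other extreme, every real spectrum has $\Omega=n$. This includes the integrator chain of~\cite{source}, for which~\eqref{eq:ratio} says nothing. The hard instances of Theorem~\ref{th:hard}(ii) with $\alpha=1$ have real spectra, so little can be guaranteed on this class as a whole.

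For normal networks, however, the overlap is small whenever a few actuators control all directions well. This is in the spirit of the clustering bounds of~\cite{pasqualetti,olshevsky16}.

\begin{myproposition}\label{prop:need}
Let $A$ be normal and Hurwitz. If $|\Delta|=r$ and $G_\Delta\succ0$ has condition number $\kappa$, then
\[
\Omega\le2+\frac r4(1+\ln\kappa)\ln\frac{n^2\max_la_l}{\min_la_l}.
\]
\end{myproposition}

For the worst-case energy, $G_{\Delta^\star}$ has $\kappa\le E\|G_\V\|$. Suppose that this number and the spread of the damping rates are polynomial in $n$. Then, on every normal network that satisfies Assumption~\ref{as:A}, the bound~\eqref{eq:ratio} gives $|\Delta|=O(|\Delta^\star|^2\log^3n/c)$.

\section{Concluding Remarks}\label{sec:conc}

Although control energy is not supermodular, its savings obey an additive bound in every stable network. For horizons of at least twice the peak group delay, this bound gives an approximation ratio that is linear in the modal overlap and independent of conditioning. Several questions remain. We have not treated shorter horizons or the case $c=0$. Our lower bounds concern $\Omega$ and $\log n$ separately, and not their product. Finally, the constants and the degree of the running time are large, and a practical version of the algorithm would need a much coarser frequency grid.

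\appendices
\section{Proofs of the Main Results}

\subsection{Preliminaries}

Let $A$ be Hurwitz. Set $T_z=(\bar zI+A)R_z$ and
\[
U_l(z)=\frac{4\sigma a_l}{|z-\lambda_l|^2},\qquad U(z)=\sum_{l=1}^nU_l(z).
\]
The eigenvalues $\theta_l=(\bar z+\lambda_l)/(z-\lambda_l)$ of $T_z$ satisfy $1-|\theta_l|^2=U_l(z)$.

\begin{mylemma}\label{lem:pre}
Let $X$ and $G\succ0$ be Gramians, and let $N=-(AX+XA^T)$. Then
\begin{gather}
X-T_zXT_z^*=2\sigma R_zNR_z^*\succeq0,\label{eq:stein}\\
X=\frac1\pi\iint R_z(X-T_zXT_z^*)R_z^*,\label{eq:LP}\\
\tr\big[G^{-1}(G-T_zGT_z^*)\big]\le U(z),\label{eq:sum}\\
\int_{\mathbb{R}}R_zGR_z^*\dd\omega\preceq\frac\pi\sigma G,\label{eq:line}\\
\iint U(z)R_zGR_z^*\preceq2\pi^2\Omega\,G.\label{eq:area}
\end{gather}
\end{mylemma}

\begin{proof}
Expanding the products gives
\[
(zI-A)X(zI-A)^*-(\bar zI+A)X(\bar zI+A)^*=2\sigma N,
\]
which is~\eqref{eq:stein}. Since $R_z^2=\int_0^\infty t\ee^{-zt}\ee^{At}\dd t$, Plancherel's theorem gives
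\[
\int_{\mathbb{R}}R_z^2N(R_z^*)^2\dd\omega=2\pi\int_0^\infty t^2\ee^{-2\sigma t}\ee^{At}N\ee^{A^Tt}\dd t.
\]
Multiply by $2\sigma/\pi$ and use $\int_0^\infty\sigma\ee^{-2\sigma t}\dd\sigma=1/(4t^2)$ to get~\eqref{eq:LP}.

The left side of~\eqref{eq:sum} equals $n-\|G^{-1/2}T_zG^{1/2}\|_F^2$. By Schur's inequality, this is at most $n-\sum_l|\theta_l|^2=U(z)$.

For the last two bounds, let $N_G=-(AG+GA^T)$ and
\[
\Phi(z)=R_zG+GR_z^*=R_z(2\sigma G+N_G)R_z^*.
\]
The function $\Phi$ is harmonic, bounded, and continuous up to the imaginary axis. Hence it is the Poisson integral of its boundary values. These satisfy $\Phi(\jj\nu)\succeq0$ and, by Plancherel's theorem, $\frac1{2\pi}\int\Phi(\jj\nu)\dd\nu=G$. Therefore
\[
R_zGR_z^*\preceq\frac{\Phi(z)}{2\sigma}=\frac1{2\pi}\int_{\mathbb{R}}\frac{\Phi(\jj\nu)}{|z-\jj\nu|^2}\dd\nu .
\]
Integrating over $\omega$ gives~\eqref{eq:line}. Next, the convolution of Poisson kernels of widths $\sigma$ and $\sigma+a_l$ is the Poisson kernel of width $2\sigma+a_l$. So
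\begin{align*}
\int_{\mathbb{R}}\frac{U_l(z)\dd\omega}{|z-\jj\nu|^2}
&=\frac{4\pi a_l}{\sigma+a_l}\cdot\frac{2\sigma+a_l}{(2\sigma+a_l)^2+(\nu-\nu_l)^2}\\
&\le\frac{8\pi a_l}{4\sigma^2+|\jj\nu-\lambda_l|^2}.
\end{align*}
The integral of the last expression over $\sigma>0$ is $2\pi^2a_l/|\jj\nu-\lambda_l|$. The sum over $l$ is at most $2\pi^2\Omega$ for every $\nu$, which proves~\eqref{eq:area}.
\end{proof}

Write $q_i=\sqrt{2\sigma}R_ze_i$. By~\eqref{eq:stein},
\begin{equation}\label{eq:rank1}
G_i-T_zG_iT_z^*=q_iq_i^*,\qquad\ell_i(z,G)=q_i^*(G+G_i)^{-1}q_i .
\end{equation}
Thus $\ell_i\le1$. Also $\ell_i\le U(z)$, by~\eqref{eq:sum} applied to $G+G_i$. In particular, the integral~\eqref{eq:W} converges, by~\eqref{eq:area}.

For $G\succ0$ and $X\succeq0$, the parallel sum~\cite{anderson} is $G:X=G-G(G+X)^{-1}G$. It satisfies
\begin{gather}
G^{-1}-(G+X)^{-1}=G^{-1}(G:X)G^{-1},\label{eq:par1}\\
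y^T(G:X)y=\min_{y_1+y_2=y}\big(y_1^TGy_1+y_2^TXy_2\big).\label{eq:par2}
\end{gather}
By~\eqref{eq:par2}, it is monotone in both arguments, and it lies below each of them.

\subsection{Theorem~\ref{th:add}}

Let $Y=G:G_S$. By~\eqref{eq:par1}, the claim is equivalent to
\begin{equation}\label{eq:addpar}
G:G_S\preceq\sum_{i\in S}W_i(G).
\end{equation}
Applying $\ee^{A^Tt}$ to an optimal pair in~\eqref{eq:par2} shows that $\ee^{At}Y\ee^{A^Tt}\preceq Y$ for $t\ge0$. Differentiating at $t=0$, we see that $Y$ is a Gramian.

Fix $z$, and write $T=T_z$ and $\ell_i=\ell_i(z,G)$. For $X\succeq0$, define
\[
F(X)=\ln\det(G+X)-\ln\det(G+TXT^*).
\]

We first show that $F$ is non-decreasing. Its derivative at $X$ in a direction $P\succeq0$ is
\[
\tr\Big(P\big[(G+X)^{-1}-T^*(G+TXT^*)^{-1}T\big]\Big).
\]
By~\eqref{eq:stein} for $G$, we have $G+TXT^*\succeq T(G+X)T^*$. So $Q=(G+TXT^*)^{-1/2}T(G+X)^{1/2}$ satisfies $QQ^*\preceq I$, and hence $Q^*Q\preceq I$. This says that the bracket is positive semidefinite. Since $Y\preceq G_S$, we conclude that $F(Y)\le F(G_S)$.

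Next, we bound $F(G_S)$. Start from $G+G_S$ and replace $G_i$ by $TG_iT^*$ for one $i\in S$ at a time. Just before the step for $i$, the current matrix $H$ satisfies $H\succeq G+G_i$. By~\eqref{eq:rank1}, the step multiplies the determinant by $1-q_i^*H^{-1}q_i\ge1-\ell_i\ge0$. Hence
\[
\ee^{-F(Y)}\ge\ee^{-F(G_S)}\ge\prod_{i\in S}(1-\ell_i)\ge1-\sum_{i\in S}\ell_i .
\]

On the other hand, $\ee^{-F(Y)}=\det(I-K)$, where
\[
K=(G+Y)^{-1/2}(Y-TYT^*)(G+Y)^{-1/2}.
\]
Because $Y$ is a Gramian, $0\preceq K\preceq I$, and so $\det(I-K)\le1-\|K\|$. Therefore $\|K\|\le\sum_{i\in S}\ell_i$. Since $Y\preceq G$, this gives
\[
Y-T_zYT_z^*\preceq2\sum_{i\in S}\ell_i(z,G)\,G
\]
for every $z$. Substituting into~\eqref{eq:LP} for $Y$ yields~\eqref{eq:addpar}.\done

\subsection{Proposition~\ref{prop:hor}}

The upper bound is clear. Fix $y\in\mathbb{R}^n$ and let $f(t)=y^T\ee^{At}e_i$; we may assume $f\not\equiv0$. Its Laplace transform is $\hat f=\psi/\chi$, where $\chi$ is the characteristic polynomial of $A$ and $\psi$ is a real polynomial of degree less than $n$. The transform of $tf(t)$ is $-\hat f'$, so Plancherel's theorem gives
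\[
\int_0^\infty tf^2\dd t=\frac1{2\pi}\int_{\mathbb{R}}|\hat f|^2\operatorname{Re}\Big(\frac{\chi'}{\chi}-\frac{\psi'}{\psi}\Big)\dd\omega,
\]
where all functions are evaluated at $\jj\omega$. Let $g$ have transform $\psi(-\zeta)/\chi(\zeta)$. On the imaginary axis $|\hat g|=|\hat f|$, and the same formula holds for $g$ with the sign of $\psi'/\psi$ reversed. Moreover, $2\operatorname{Re}(\chi'/\chi)=\sum_l2a_l/|\jj\omega-\lambda_l|^2\le D$. Adding the two formulas gives $\int tf^2\le D\int f^2$. Hence $\int_\tau^\infty f^2\le(D/\tau)\int_0^\infty f^2$, which is the claim.\done

\subsection{Proposition~\ref{prop:sample}}

We first compare two points $z,z'$ of one tile. They satisfy $|z-z'|\le\sqrt2\sigma'$ and $\sigma'\le2\sigma$. Write $R_{z'}=QR_z=R_zQ$ with $Q=I+(z-z')R_{z'}$. For every Gramian $H\succ0$, the matrix $H^{-1/2}\ee^{At}H^{1/2}$ is a contraction. So $\|H^{-1/2}R_{z'}H^{1/2}\|\le1/\sigma'$, and $\|H^{-1/2}QH^{1/2}\|^2\le(1+\sqrt2)^2<6$. Taking $H=G$ and $H=G+G_i$ gives
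\begin{equation}\label{eq:harnack}
R_{z'}GR_{z'}^*\preceq6R_zGR_z^*,\qquad\ell_i(z',G)\le12\,\ell_i(z,G).
\end{equation}
Similarly $U(z')\le12U(z)$, since $|z-\lambda_l|\le(1+\sqrt2)|z'-\lambda_l|$.

(i) By~\eqref{eq:harnack} and $72\cdot2/\pi<46$, the kept tiles contribute to~\eqref{eq:W} at most the sum in $\overline W_i(G)$. Outside the rectangles~\eqref{eq:rect}, we have $U_l\le4/L=n^{-4}$ for every $l$. There,
\[
\ell_i\le U\le n^{-2}\sum_l\sqrt{U_l}\le n^{-2}\sum_l\frac{2\sqrt{\sigma a_l}}{\sigma+a_l}.
\]
Each term of the last sum has integral $2\pi$ with respect to $\mathrm{d}\sigma/\sigma$. By~\eqref{eq:line}, the other tiles contribute at most $(4\pi/n)G\preceq(13/n)G$.

(ii) The set $S$ is distributed as the union of $k$ independent copies of a set $S'$ that contains each $i$ independently with probability $p_i$. Fix $z$, and let
\[
\varphi(S')=\sum_{i\notin S'}p_i\,\ell_i(z,G_0+G_{S'}).
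\]
The variable $\ell_i(z,G_0+G_{S'\setminus\{i\}})$ is independent of the event $i\in S'$. Hence
\begin{align*}
\mathbb{E}\,\varphi(S')&\le\sum_{i}p_i\,\mathbb{E}\,\ell_i(z,G_0+G_{S'\setminus\{i\}})\\
&=\mathbb{E}\sum_{i\in S'}q_i^*(G_0+G_{S'})^{-1}q_i\le U(z),
\end{align*}
where the last step uses~\eqref{eq:stein}, \eqref{eq:sum} and~\eqref{eq:rank1}. So each copy has $\varphi(S')\le2U(z)$ with probability at least $1/2$. The set function $\varphi$ is non-increasing. Therefore, with probability at least $1-|Z|2^{-k}\ge1-n^{-6}$, we have $\varphi(S)\le2U(z)$ for all $z\in Z$. On this event,
\begin{align*}
\sum_{i\notin S}p_i\overline W_i(G)&\preceq92\sum_{z\in Z}\sigma^2U(z)R_zGR_z^*+13G\\
&\preceq92\cdot72\iint U(z)R_zGR_z^*+13G.
\end{align*}
Now~\eqref{eq:small} follows from~\eqref{eq:area} and $\Omega\ge1$.\done

\subsection{Theorem~\ref{th:main}}

The operation count, controllability and the energy bound hold by construction, so we prove~\eqref{eq:ratio}. Let $r=|\Delta^\star|$. The function $\Delta\mapsto\operatorname{rank}G_\Delta$ is integer-valued, non-decreasing and submodular, and it equals $n$ at $\Delta^\star$. Hence the greedy stage gives $|\Delta_0|\le(1+\ln n)r$~\cite{wolsey,olshevsky14}.

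Let $m^\star$ be the least power of two that is at least $16C_0\Omega r/c$. If $m^\star>n$, then~\eqref{eq:ratio} holds for every set. Otherwise, consider the phase $m=m^\star$, should the algorithm reach it. With probability at least $1-3n^{-4}$, the inequality~\eqref{eq:small}, with $G_0=G_{\Delta_0}$, holds in all its rounds. Assume that it does, and consider a round that does not return. Put $g_i=\min\{1,2s_i/c\}$ for $i\notin\Delta$, and $g_i=0$ for $i\in\Delta$. By Proposition~\ref{prop:hor},
\begin{equation}\label{eq:comp}
\tfrac12G_i\preceq\Gamma_i\preceq G_i\qquad\text{for all }i.
\end{equation}

Let $S^\star=\Delta^\star\setminus\Delta$. By~\eqref{eq:comp}, \eqref{eq:addpar} and Proposition~\ref{prop:sample}(i),
\[
\Gamma_\Delta:\Gamma_{S^\star}\preceq G_\Delta:G_{S^\star}\preceq\sum_{i\in S^\star}\overline W_i(G_\Delta).
\]
Together with~\eqref{eq:par1} and $\En(\Delta)>(1+c)E$, this gives
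\[
\sum_{i\in S^\star}s_i\ge\frac{\En(\Delta)-\tr(M\Gamma_{\Delta\cup\Delta^\star}^{-1})}{\En(\Delta)}\ge1-\frac{E}{\En(\Delta)}\ge\frac c2 .
\]
Hence $\sum_{i\in\Delta^\star}g_i\ge1$. Since $1+g\ge2^g$ on $[0,1]$, the round at least doubles $\prod_{i\in\Delta^\star}w_i$.

On the other hand, \eqref{eq:small} and $G_\Delta\preceq2\Gamma_\Delta$ give $\sum_{i\notin\Delta}p_is_i\le2C_0\Omega$. Every $i\notin\Delta$ has $p_i<1$, so $p_i=m^\star w_i/\|w\|_1$. Therefore
\[
\frac{\sum_iw_ig_i}{\|w\|_1}\le\frac{4C_0\Omega}{c\,m^\star}\le\frac1{4r},
\]
and the round multiplies $\|w\|_1$ by at most $\ee^{1/(4r)}$.

After $t$ such rounds, $2^{t/r}\le\|w\|_1\le n\ee^{t/(4r)}$. Thus $t\le r\ln n/(\ln2-1/4)<3n^2$, and the algorithm returns in a phase with $m\le m^\star$.

Finally, in a round of phase $m$, the size $|S|$ is a sum of independent indicators with mean at most $km$. By Chernoff's bound, it exceeds $6km$ with probability at most $2^{-6km}$. Summed over all rounds and phases, this is less than $n^{-4}$. So, with probability at least $1-4n^{-4}\ge1-1/n$, the output has at most $|\Delta_0|+6km^\star=O(r\,\Omega\log n/c)$ elements.\done

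\subsection{Corollaries~\ref{cor:shift} and~\ref{cor:reach}}

For Corollary~\ref{cor:shift}, compute $G_i$ and $\overline W_i$ from $A-\rho I$. Proposition~\ref{prop:hor} for this matrix gives $\frac12G_i\preceq\Gamma_i\preceq\ee^{2\rho\tau}G_i$, in place of~\eqref{eq:comp}. The parallel sum is homogeneous. So the preceding proof applies once $\overline W_i$ is replaced by $\ee^{2\rho\tau}\overline W_i$ in Algorithm~\ref{alg}.

For Corollary~\ref{cor:reach}, take $\Delta_0=\emptyset$ and use $\epsilon G_\V+G_\Delta$ in place of both $G_\Delta$ and $\Gamma_\Delta$. As $\epsilon\downarrow0$, the quantity $\En_\epsilon(\Delta)=v^T(\epsilon G_\V+G_\Delta)^{-1}v$ increases to the least energy with which $\Delta$ reaches $v$, which may be infinite. The preceding proof, with $G_0=\epsilon G_\V$, gives a set of the stated size with $\En_\epsilon(\Delta)\le(1+c)E$, whatever the value of $\epsilon>0$.

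It remains to choose $\epsilon$. For every $\Delta$, the function $\En_\epsilon(\Delta)-(1+c)E$ is rational in $\epsilon$, with degree at most $n$, coefficients of polynomial bit length, and no positive pole. By Cauchy's bound on roots, its sign is constant on $(0,\epsilon_0]$, for some $\epsilon_0$ of polynomial bit length that does not depend on $\Delta$. With $\epsilon=\epsilon_0$, the energy bound therefore passes to the limit.\done

\subsection{Theorem~\ref{th:hard}}

(i) Olshevsky~\cite{olshevsky14} shows that the least size of a controllable actuator set is NP-hard to approximate within a constant times $\log n_0$. His instances are rational $n_0\times n_0$ matrices $A_0$ with eigenvalues $1,\dots,n_0$. Let
\[
A=-I+n_0A_0\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Its eigenvalues $-1\pm\jj n_0l$, $l\in[n_0]$, are distinct, and~\eqref{eq:osc} gives $\Omega\le6$. Its left eigenvectors are $y\otimes(1,\pm\jj)$, where $y$ is a left eigenvector of $A_0$. By the Popov--Belevitch--Hautus test, a set is controllable for $A$ exactly when its projection to $[n_0]$ is controllable for $A_0$. Take $v=e_1$. By Cramer's rule, some $E$ of polynomial bit length exceeds the energy of every controllable set. This proves (i).

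(ii) As in~\cite{jadbabaie}, we pass through sparse solutions of linear systems. To obtain a nearly linear gap, we use a unique-neighbor argument, as for expander codes~\cite{sipser}, with the following theorem of Kalev and Ta-Shma~\cite{kalev}.

\emph{Let $p$ be prime and $15\le t\le t'\le p$. Let $\mathcal{F}$ be a set of at most $s$ polynomials over $\mathbb{F}_p$ of degree less than $t'$. Then the number of distinct tuples $(\xi,f(\xi),\dots,f^{(t-1)}(\xi))$, with $\xi\in\mathbb{F}_p$ and $f\in\mathcal{F}$, is at least}
\begin{equation}\label{eq:KT}
\Big(p-\tfrac12t'(t+1)(ps)^{1/(t+1)}\Big)|\mathcal{F}|.
\end{equation}

\begin{mylemma}\label{lem:sparse}
Let $d\ge5$ and $b\ge3$ be integers. Let $p$ be a prime above a computable threshold $p_0(b,d)$, and let $P=p^b$. From a graph with at most $P$ vertices, one can build in time $P^{O(d)}$ a linear system with coefficients in $\{0,\pm1\}$ and at most $P^{d+3}$ unknowns, with the following property. If the graph has a $b$-clique, the system has a zero-one solution with at most $P$ ones. Otherwise, every real solution has more than $P^{d-1}$ non-zero entries.
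\end{mylemma}

\begin{proof}
Identify the vertices with distinct polynomials $x\in\mathbb{F}_p[X]$ of degree less than $b$. Let $t=db$, and let $u$ range over the polynomials of degree less than $t$. Put $C_\xi(x)=X^tx\bmod(X-\xi)^t$. Then $u+C_\xi(x)$ is the residue of $u+X^tx$ modulo $(X-\xi)^t$, which is equivalent to its derivatives of order less than $t$ at $\xi$. Apply~\eqref{eq:KT} with $t'=t+b$ and $s=P^{d-1}\le p^{t-1}$. For large $p$ and $\eta=1/(4b^2)$, we obtain:

($*$) For any set of at most $s$ pairs $(u,x)$ and uniform $\xi\in\mathbb{F}_p$, the expected number of distinct values $u+C_\xi(x)$ is at least $1-\eta$ times the number of pairs.

For every pair $\{i,j\}\subset[b]$ and every choice of seeds $(\xi_l)_{l\ne i,j}$ in $\mathbb{F}_p$, create a \emph{table}. It has one unknown for each triple $(u,x_i,x_j)$ in which $x_i$ and $x_j$ are adjacent vertices. There are at most $P$ tables, each with at most $P^{d+2}$ unknowns. Given also $\xi_j$, call $(u+C_{\xi_j}(x_j),x_i)$ the \emph{$i$-label} of the triple.

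For every $i$, every $(\xi_l)_{l\ne i}$ and every label, require that the sum of the unknowns with this $i$-label be the same in the $b-1$ corresponding tables $\{i,j\}$, $j\ne i$. Require also that the unknowns of one fixed table sum to $1$.

If $x_1,\dots,x_b$ is a clique, set to one in each table the unknown of $(\sum_{l\ne i,j}C_{\xi_l}(x_l),x_i,x_j)$, and set all others to zero. This solves the system.

Conversely, take a solution with at most $s$ non-zero entries; it has at least one. A seed vector $\xi\in\mathbb{F}_p^b$ selects one table for each pair $\{i,j\}$. Let $\mathcal{T}_{ij}$ be the support of the solution in it, which does not depend on $\xi_i$ or $\xi_j$. Call $u+C_{\xi_i}(x_i)+C_{\xi_j}(x_j)$ the \emph{key} of a triple. Let $m=\sum|\mathcal{T}_{ij}|$, and let $m'$ be the sum over the pairs of $|\mathcal{T}_{ij}|$ minus the number of distinct keys in $\mathcal{T}_{ij}$.

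Apply ($*$) to $\xi_j$, separately for each value of $x_i$, and then to $\xi_i$. This gives $\mathbb{E}m'\le2\eta\,\mathbb{E}m$ for uniform $\xi$. So we can fix $\xi$ with $m>0$ and $m'\le2\eta m$. At most $m'$ keys are repeated within some table, and at most $(1+\binom b2)m'<m$ triples carry such keys. Hence some key $u^\circ$ occurs and is never repeated within a table.

Suppose that a triple of $\mathcal{T}_{ij}$ has key $u^\circ$. The $i$-label determines the key, so no other triple of $\mathcal{T}_{ij}$ has its $i$-label, and the corresponding sum is non-zero. By the equations, every $\mathcal{T}_{ij'}$ contains a triple with this $i$-label, and thus with key $u^\circ$ and the same $x_i$. The same holds with $i$ and $j$ exchanged. Consequently each $\mathcal{T}_{ij}$ has exactly one triple with key $u^\circ$, and these triples agree on $x_1,\dots,x_b$. These vertices form a clique.
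\end{proof}

We now build the network. Fix $d\ge5$ with $\delta(d+3)>5$. For a graph with $q$ vertices, choose $p$ as in Lemma~\ref{lem:sparse} with $P\le f(b)q$, and let $Hx=h$ be the resulting system. If it is inconsistent, there is no clique. Otherwise, delete redundant equations and reorder the columns, so that $H=[H_1\ H_2]$ is $K\times N$ with $H_1$ invertible. Let $n_0=N+1$ and
\[
Q=\begin{pmatrix}H_1&H_2&\epsilon\mathbf{1}\\0&I&\mathbf{1}\\0&0&1\end{pmatrix},\qquad
a_l=\begin{cases}1+\epsilon l,&l\le K,\\ l+2,&l>K,\end{cases}
\]
where $\mathbf{1}$ is an all-ones vector and $0<\epsilon\le1/K$. Put $A=-Q^{-1}\diag(a_l)Q$ and $v=Q^{-1}(h,0)$. In the modal coordinates given by $Q$, node $j$ acts through the $j$-th column of $Q$. An input at node $j$ whose time reversal has Laplace transform $\hat u$ contributes $Q_{lj}\hat u(a_l)$ to mode $l$. The $a_l$ are distinct, so node $n_0$ alone gives controllability.

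Suppose that there is a clique. Let $\beta(\zeta)=\prod_{l\le K}\frac{\zeta-a_l}{\zeta+a_l}$. At each node $j$ in the support of the zero-one solution, use
\[
\hat u(\zeta)=1-\beta(\zeta)+\frac{\gamma_j\,\beta(\zeta)}{\zeta+1},
\]
where $\gamma_j=0$ for $j\le K$ and $\gamma_j=(a_j+1)(1-1/\beta(a_j))$ for $j>K$. Then $\hat u(a_l)=1$ for $l\le K$, and $\hat u(a_j)=0$ if $j>K$. So these inputs reach $v$. Telescoping shows that $1-\beta$ has $H^2$ norm at most $\sum_{l\le K}\sqrt{2a_l}\le2K$, and $\beta(a_j)\ge3^{-K}$ for $j>K$. Hence the energy is at most
\[
E:=N\big(2K+(N+3)3^K\big)^2,
\]
which does not depend on $\epsilon$. Adding node $n_0$, we get $|\Delta^\star|\le P+1$.

Suppose that there is no clique, and let $|\Delta|\le P^{d-1}$. Then $h$ is not in the span of the columns of $H$ indexed by $\Delta\setminus\{n_0\}$. By Cramer's rule, some $y$ with $\|y\|_1\le(K+1)!$ is orthogonal to these columns and has $y^Th=1$. For every $j\in\Delta$,
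\[
\Big|\sum_{l\le K}y_lQ_{lj}\ee^{-a_lt}\Big|\le\epsilon\|y\|_1(1+Kt)\ee^{-t}.
\]
By the Cauchy--Schwarz inequality, reaching $v$ takes energy at least $1/(2K^2n_0\epsilon^2\|y\|_1^2)$. For any $n$ polynomial in $n_0$, some $\epsilon$ of polynomial bit length makes this larger than $2^nE$.

The eigenvalues of $A$ are real, so its overlap is $n_0$. If $\alpha<1$, append a decoupled block in controllable companion form, with eigenvalues $-1\pm\jj,-1\pm2\jj,\dots$ and target zero, so that the total size is $n=\Theta(n_0^{1/\alpha})$. This adds one actuator and, by~\eqref{eq:osc}, at most $O(\log n)$ to the overlap. Thus $\Omega=\Theta(n^\alpha)=O(P^{d+3})$.

If there is a clique, an algorithm as in the statement returns a set with energy at most $2^nE$ and size $O(P^{(d+3)(1-\delta)+1})$. By the choice of $d$, this size is at most $P^{d-1}$ once $p_0$ is large enough. If there is no clique, no such set exists. Checking the output therefore decides Clique in time $P^{O(1)}\le(f(b)q)^{O(1)}$, with an exponent independent of $b$. This contradicts the hypothesis.\done

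\subsection{Proposition~\ref{prop:need}}

Fix $z$ with $T_z$ invertible, and order its eigenvalues so that $|\theta_1|\le\dots\le|\theta_n|$. Let $Q=G_\Delta^{-1/2}T_zG_\Delta^{1/2}$. By~\eqref{eq:stein}, $I-QQ^*$ is positive semidefinite of rank at most $r$. So $|\det Q|^{-1}=\prod_l|\theta_l|^{-1}$ equals the product of the $r$ largest singular values of $Q^{-1}$. Since $T_z$ is normal, this product is at most $\kappa^{r/2}\prod_{l\le r}|\theta_l|^{-1}$. Hence
\[
U(z)\le r+\sum_{l>r}\ln|\theta_l|^{-2}\le r(1+\ln\kappa),
\]
and by continuity this holds for all $z$.

Now fix $\omega$. Since $|z-\lambda_l|\le\sigma+|\jj\omega-\lambda_l|$, we have
\[
\sum_l\frac{a_l}{|\jj\omega-\lambda_l|}\le\frac14\int_0^\infty U(\sigma+\jj\omega)\frac{\mathrm{d}\sigma}{\sigma}.
\]
Because $U_l\le4\min\{\sigma/a_l,a_l/\sigma\}$, the ranges $\sigma<\min_la_l/n$ and $\sigma>n\max_la_l$ each contribute at most $1$ to the right side. On the remaining range we use $U\le r(1+\ln\kappa)$.\done

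\end{document}
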